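\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fl}{\mathrm{fl}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\left\|#1\right\|_\infty}
\newenvironment{pf}[1]{\par\medskip\noindent{\bf Proof of #1.}}{\qed\par\medskip}

\begin{document}
\title{On the backward error of the second barycentric formula for polynomial and Floater--Hormann interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For polynomial and Floater--Hormann interpolation at any $n+1$ real nodes, we prove that the second barycentric formula, summed in the order of the nodes, has backward error $O\big((n+\Lambda)\epsilon+\Lambda\zeta+\delta\Lambda/\log(e\Lambda)\big)$ whenever this quantity is small. Here $\Lambda$ is the Lebesgue constant, $\epsilon$ is the machine precision, and $\zeta$ and $\delta$ are the relative errors in the weights and in the distances between nodes. The previous bound was $O\big(\Lambda(n\epsilon+\zeta+\delta)\big)$. In the standard model of rounding, each of the three new terms has the correct worst case order.
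\end{abstract}

\section{Introduction}

This article is about the rounding errors in the second barycentric formula
\begin{equation}\label{bar}
q(x;\vx,\vy,\vw):=\left.\sum_{k=0}^n\frac{w_ky_k}{x-x_k}\right/\sum_{k=0}^n\frac{w_k}{x-x_k},
\end{equation}
which interpolates the values $y_k$ at the nodes $x_0<\dots<x_n$. Suitable weights $w_k$ turn $q$ into the polynomial interpolant, or into one of the rational interpolants of Berrut \cite{Berrut} and of Floater and Hormann \cite{FH}. Three kinds of errors separate $q$ from the number returned by a computer:
\begin{itemize}
\item[I.] The nodes are rounded, and the distances between them change by a relative amount of at most $\delta$.
\item[II.] The stored weights have relative errors of at most $\zeta$.
\item[III.] Each arithmetic operation has a relative error of at most $\epsilon$.
\end{itemize}

Mascarenhas and Camargo \cite[Theorem 1]{MC} proved that the computed number is the exact value of the interpolant, at a nearby point, for data $y_k(1+\beta_k)$ with
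\begin{equation}\label{old}
|\beta_k|=O\big(\Lambda\delta+\Lambda\zeta+n\Lambda\epsilon\big),
\end{equation}
provided that the right hand side is small. In this estimate every source of error is multiplied by the Lebesgue constant $\Lambda$. At the Chebyshev points, their lower bound and their experiments fall short of \eqref{old} by a factor $\log n$. The product $n\Lambda\epsilon$ is also present in Higham's forward error bound \cite{Hig1}, and in the more recent and more general analysis by Fuda, Campagna and Hormann \cite{FCH}. It is known that this product can be avoided by changing the algorithm: one can use the first barycentric formula \cite{Hig1,MC2}, its extension to the Floater--Hormann interpolants \cite{Cam}, or Mascarenhas' rearrangement of \eqref{bar} for Salzer's weights \cite{Masc}.

Our conclusion is that the usual algorithm, which adds the terms of \eqref{bar} in the order of the nodes, is already better than \eqref{old} suggests. For polynomial and Floater--Hormann interpolation at arbitrary nodes we prove that
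\begin{equation}\label{new}
|\beta_k|=O\left(\frac{\Lambda}{\log(e\Lambda)}\,\delta+\Lambda\zeta+(n+\Lambda)\epsilon\right),
\end{equation}
with explicit absolute constants, again provided that the right hand side is small. Thus $n\Lambda$ becomes $n+\Lambda$, and the amplification of the errors in the nodes has smaller order than $\Lambda$. For Berrut's and Salzer's weights the first order coefficient of $\delta$ is at most $4$ on $[x_0,x_n]$, whatever the nodes. As a consequence, the bound $3.7(3+\log n)\epsilon n^2$ obtained in \cite{MC} for Salzer's weights at rounded Chebyshev points can be replaced by $11\epsilon n^2$. For arbitrary weights we obtain a bound which, to first order, is never larger than the one in \cite{MC}.

Section \ref{sec_upper} states the main theorem and applies it to Chebyshev and to equally spaced points. Section \ref{sec_lower} shows that, in the standard model of rounding, the terms in \eqref{new} have the correct worst case order, and that \eqref{new} does not extend to arbitrary weights. Section \ref{sec_proofs} studies the denominator of \eqref{bar} and ends with the proof of the main theorem.

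\section{Upper bounds on the backward error}\label{sec_upper}

We work in the setting of \cite{MC}. We are given $n\ge1$, reference nodes $\vx$, nonzero reference weights $\vw$, and an interval $[x^-,x^+]$, which need not contain all the nodes. We assume that
\[
D(x):=\sum_{k=0}^n\frac{w_k}{x-x_k}\neq0\qquad\text{for }x\in[x^-,x^+]\setminus\{x_0,\dots,x_n\}.
\]
The computer uses nonzero weights $\hat\vw$ and has a counterpart $\hat a$ for each point $a$ of $X:=\{x^-,x^+,x_0,\dots,x_n\}$, with $\hat a=\hat b$ if and only if $a=b$. We set
\[
\delta:=\max_{a,b\in X,\ a\ne b}\left|\frac{a-b}{\hat a-\hat b}-1\right|
\qquad\text{and}\qquad
\zeta:=\max_k\left|\frac{w_k}{\hat w_k}-1\right|.
\]
(The pair $x^-,x^+$ is omitted in \cite{MC}. This makes no difference when $\delta<1$ and the interval contains a node, as is assumed there.) When $\delta<1$, the points $\hat a$ are in the same order as the points $a$, and we borrow from \cite{MC} the map $\chi$ which sends each $\hat a$ to $a$ and is linear between consecutive points $\hat a$. It maps $[\hat x^-,\hat x^+]$ onto $[x^-,x^+]$, and
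\begin{equation}\label{near}
|\chi(\hat x)-\hat x|\le\max_{a\in X}|a-\hat a|.
\end{equation}

The formula is evaluated at a floating point number $\hat x$ as follows. If $\hat x=\hat x_k$ then we return $y_k$, and there is no error to discuss. Otherwise we compute $t_k:=\fl(\hat w_k/\fl(\hat x-\hat x_k))$, accumulate the numbers $\fl(t_ky_k)$ and the numbers $t_k$ in the order $k=0,1,\dots,n$, and divide the first sum by the second. We call the result $\hat q$. We use the standard model, in which each operation returns its exact result times $1+\xi$ with $|\xi|\le\epsilon$. We often need the elementary fact that
\begin{equation}\label{prod}
\sum_i|e_i|\le b<1\quad\Longrightarrow\quad\Big|\prod_i(1+e_i)^{\pm1}-1\Big|\le\frac{b}{1-b}.
\end{equation}

When $x$ is not a node we have $q=\sum_k\ell_k(x)y_k$, where
\[
\ell_k(x):=\frac{w_k}{(x-x_k)D(x)}.
\]
We write $S_m(x):=\ell_0(x)+\dots+\ell_m(x)$, so that $S_n=1$. Each of the errors I--III has its own amplification factor:
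\[
K(x):=\max_h\sum_{k=0}^n\ell_k(x)\frac{h(x_k)}{x_k-x},\quad
L(x):=\sum_{k=0}^n|\ell_k(x)|,\quad
G(x):=\sum_{m=1}^n|S_m(x)|.
\]
The maximum is over the functions $h:\R\to\R$ with $h(x)=0$ and Lipschitz constant at most one, and it is attained by a piecewise linear $h$. The function $L$ is the Lebesgue function, and $\Lambda$ is its supremum on $[x^-,x^+]$. Since the positive $\ell_k$ add up to $(1+L)/2$, for all weights we have
\begin{equation}\label{trivial}
1\le K\le L\qquad\text{and}\qquad 1\le G\le n(1+L)/2.
\end{equation}

We can do better in the following three cases. In each of them the nodes are arbitrary, the weights may be multiplied by a common factor, and we define an integer $r$.
\begin{itemize}
\item[(P)] Polynomial interpolation: $w_k=\lambda_k(\vx):=\prod_{j\ne k}(x_k-x_j)^{-1}$. Here $r:=n$.
\item[(F)] Floater--Hormann interpolation with parameter $0\le d\le n$:
\begin{equation}\label{fhw}
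w_k=\sum_{i=\max\{0,k-d\}}^{\min\{k,n-d\}}(-1)^i\prod_{j=i,\ j\ne k}^{i+d}\frac1{x_k-x_j}.
\end{equation}
Here $r:=d+1$. Berrut's weights $(-1)^k$ correspond to $d=0$.
\item[(S)] Salzer's weights, that is, $w_k=(-1)^k$ with $w_0$ and $w_n$ halved, on an interval $[x^-,x^+]\subset[x_0,x_n]$. Here $r:=1$.
\end{itemize}

Our main theorem reads as follows.

\begin{theorem}\label{thm_main}
Assume that $\delta<1$, let $\hat x\in[\hat x^-,\hat x^+]$ be a floating point number other than the $\hat x_k$, and let $x:=\chi(\hat x)$. With $K$, $L$ and $G$ evaluated at $x$, define
\begin{equation}\label{defB}
B:=(1+K)\,\delta+(1+L)(\zeta+2\epsilon)+(G+n+2)\,\epsilon.
\end{equation}
If $B<1/3$ then $\hat q$ is well defined and $\hat q=q(x;\vx,\tilde\vy,\vw)$, where
\begin{equation}\label{main_bound}
\tilde y_k=y_k(1+\beta_k)\qquad\text{and}\qquad\norm{\bm\beta}\le\frac{B}{1-3B}.
\end{equation}
Moreover, in the cases {\rm(P)}, {\rm(F)} and {\rm(S)},
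\begin{equation}\label{main_B}
B\le(1+K)\,\delta+(1+L)\,\zeta+\left(2n+\tfrac52L+\tfrac72\right)\epsilon,
\end{equation}
we have $K\le3$ if $r=1$, and
\begin{equation}\label{main_K}
K\le\frac{12\,M}{r\,(M^{1/r}-1)}\le\frac{12\,M}{\log M}
\qquad\text{for all }M\ge L\text{ with }M>1.
\end{equation}
\end{theorem}

The estimate \eqref{new} follows from \eqref{trivial} and Theorem \ref{thm_main} with $M=\Lambda$. The displacement \eqref{near} of the point is the same as in \cite[Theorem 1]{MC}, whose bound on $\bm\beta$ is, to first order,
\[
(1+\Lambda)\big(\delta+\zeta+(n+2)\epsilon\big)+(2n+5)\epsilon.
\]
By \eqref{trivial}, this number exceeds $B$ for all weights. Note that our hypothesis is also of a different order: in the cases (P), (F) and (S) we do not require $n\Lambda\epsilon$ or $\Lambda\delta$ to be less than one.

For example, suppose that the nodes are floating point numbers, so that $\delta=0$. If the polynomial weights are computed in higher precision and then rounded, so that $\zeta=O(\epsilon)$, then $B=O((n+\Lambda)\epsilon)$. The terms of \eqref{fhw} have a common sign, so in the case (F) working precision is enough to obtain $\zeta=O(r\epsilon)$ and $B=O((n+r\Lambda)\epsilon)$.

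The role of \eqref{main_K} is to identify the order of growth of $K$; because of the constant $12$, it is smaller than $M$ only for large $M$. When $\Lambda$ is moderate the useful estimates are $K\le3$ and the inequality \eqref{local} in Section \ref{sec_proofs}, as the next two corollaries illustrate. The first one concerns the Chebyshev points $x^c_k:=-\cos(k\pi/n)$, for which Salzer's weights are a multiple of $\lambda(\vx^c)$ \cite{Salzer}. It covers the range of $n$ and $\epsilon$ in \cite[Corollary 1]{MC}, where the second identity below was obtained with the bound $3.7(3+\log n)\epsilon n^2$.

\begin{corollary}\label{cor_salzer}
Let $n\ge10$, $\epsilon n^2\le10^{-3}$, $\hat x^c_0=-1$, $\hat x^c_n=1$ and $\norm{\hat\vx^c-\vx^c}\le2\epsilon$. If $\hat q$ is computed at $\hat x\in[-1,1]$ with the nodes $\hat\vx^c$ and Salzer's weights then
\[
\hat q=q\big(x;\vx^c,\tilde\vy,\lambda(\vx^c)\big)=q\big(\hat x;\hat\vx^c,\vy^*,\lambda(\hat\vx^c)\big),
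\]
where $x\in[-1,1]$, $|x-\hat x|\le2\epsilon$,
\[
|\tilde y_k-y_k|\le3.62\,\epsilon n^2|y_k|\qquad\text{and}\qquad|y^*_k-y_k|\le11\,\epsilon n^2|y_k|.
\]
\end{corollary}

\begin{pf}{Corollary \ref{cor_salzer}}
We drop the superscript $c$, write $\nu:=\epsilon n^2$ and assume that $\hat x$ is not a node. Define $\eta_{ik}$ by $\hat x_i-\hat x_k=(1+\eta_{ik})(x_i-x_k)$, so that $|\eta_{ik}|\le4\epsilon/|x_i-x_k|$. For $m=|i-k|$ we have $m\le i+k\le2n-m$, and therefore
\begin{equation}\label{gaps}
|x_i-x_k|=2\sin\frac{(i+k)\pi}{2n}\sin\frac{m\pi}{2n}\ge1-\cos\frac{m\pi}{n}.
\end{equation}
For $n\ge10$ we have $1-\cos(\pi/n)\ge4.894/n^2$, and it follows that $\delta$ and all the $|\eta_{ik}|$ are at most $0.82\nu$. We are in the case (S), with $\zeta=0$, $K\le3$ and $L\le1+\frac2\pi\log(n+1)\le0.026n^2$, by \cite[Theorem 15.2]{ATAP}. Hence \eqref{main_B} gives $B\le(3.28+0.2+0.065+0.035)\nu=3.58\nu$, and \eqref{main_bound} gives the first identity.

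To pass to the rounded nodes we compare products, as in Lemmas 1 and 2 of \cite{MC2}. Define $\eta_i$ by $\hat x-\hat x_i=(1+\eta_i)(x-x_i)$. The Lagrange polynomials $\hat\ell_k$ for the nodes $\hat\vx$ satisfy
\[
\ell_k(x)=\hat\ell_k(\hat x)\,\pi_k,\qquad\text{where}\quad\pi_k:=\prod_{i\ne k}\frac{1+\eta_{ik}}{1+\eta_i},
\]
so the second identity holds with $y_k^*:=\pi_k\tilde y_k$. By \eqref{gaps} and the classical identity $\sum_{m=1}^{n-1}(1-\cos(m\pi/n))^{-1}=(n^2-1)/3$, we have $\sum_{i\ne k}|\eta_{ik}|\le8\nu/3$. Let $x_j<x<x_{j+1}$. The linearity of $\chi$ yields $\eta_j=\eta_{j+1}=\eta_{j,j+1}$. We also have $|\eta_i|\le4\epsilon/(x_j-x_i)$ for $i<j$ and $|\eta_i|\le4\epsilon/(x_i-x_{j+1})$ for $i>j+1$. Thus $\sum_i|\eta_i|\le(1.64+8/3)\nu$. Since $3.62+1.64+16/3<10.6$, the bound on $\vy^*$ follows from \eqref{prod}.
\end{pf}

At equally spaced nodes and for fixed $d$, the Lebesgue constant of the Floater--Hormann interpolant grows like $\log n$ \cite{BDHK}, and \eqref{old} has order $\epsilon n\log n$. This logarithm can be removed too. The weights can be scaled to be integers in this case, so it is natural to take $\zeta=0$.

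\begin{corollary}\label{cor_fh}
Consider the case {\rm(F)} on $[-1,1]$, with $x_k=-1+2k/n$, $n\ge10$ and $d\ge1$. If $\hat x_0=-1$, $\hat x_n=1$, $\norm{\hat\vx-\vx}\le\epsilon$, $\hat\vw=\vw$ and $2^dn\epsilon\le10^{-3}$ then Theorem \ref{thm_main} applies and $\norm{\bm\beta}\le4.1\times2^dn\epsilon$.
\end{corollary}

\begin{pf}{Corollary \ref{cor_fh}}
We have $\delta\le n\epsilon/(1-n\epsilon)\le1.001n\epsilon$. To estimate $K$ and $L$ we rescale, so that $x_k=k$ and $x=j+u$ with $0<u<1$, and bound $\ell_k$ as in \cite{BDHK}. By \eqref{fhw}, $|w_k|\le2^d/d!$. Choose $d+1$ consecutive nodes $j-a,\dots,j+1+b$, with $a,b\ge0$. The proof of Lemma \ref{lem_mix} writes $D(x)$ as a sum of terms of the same sign, one of which is $\pm1/\prod_{i=j-a}^{j+1+b}(x-i)$. Hence $1/|D(x)|\le u(1-u)(a+1)!(b+1)!\le u(1-u)\,d!$, and
\[
|\ell_k(x)|\le2^d\,u(1-u)/|x-k|.
\]
This gives $L\le2^d(1+(n-1)/4)\le0.325\times2^dn$. Using \eqref{local} and $\sum_{m\ge1}(m+u)^{-2}\le1/(u+1/2)$, we also get
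\[
K\le1+2^{d+1}u(1-u)\left(\frac1{u+1/2}+\frac1{3/2-u}\right)\le1+2^d.
\]
By \eqref{main_B}, $B\le(2.002+1.175+0.813)\,2^dn\epsilon\le4\times2^dn\epsilon$, and \eqref{main_bound} completes the proof.
\end{pf}

\section{Lower bounds on the backward error}\label{sec_lower}

We now show that $K$, $L$ and $G$ are the actual amplification factors, and that \eqref{main_K} is optimal except for its constant. The lower bounds on the backward error refer to the standard model: the perturbed data may be any real numbers within given tolerances, and each operation may commit any relative error of size at most $\epsilon$. They do not say that a particular machine will commit these errors.

\begin{theorem}\label{thm_lower}
There is an absolute constant $C$ with the following property. Fix $\vx$, $\vw$ and $[x^-,x^+]$ as in Section \ref{sec_upper}, a point $x\in[x^-,x^+]$ which is not a node, and tolerances $\delta,\zeta,\epsilon\ge0$ for which $B$ in \eqref{defB} is at most $1/10$. In each item below there exist perturbed data and rounding errors within these tolerances for which the value $\hat q$ computed at $\hat x=x$ has the stated property, where $\tilde y_k=y_k(1+\beta_k)$.
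\begin{itemize}
\item[(a)] Let $\delta=0$ and $\vy=(1,0,\dots,0)$. If $\hat q=q(x;\vx,\tilde\vy,\vw)$ then
\[
\norm{\bm\beta}\ge(L-1)(\zeta+2\epsilon)+(G+n+2)\epsilon-CB^2.
\]
\item[(b)] Let $L(x)=\Lambda$ and $y_k=\sgn\ell_k(x)$. If $\hat q=q(x';\vx,\tilde\vy,\vw)$ for some $x'\in[x^-,x^+]$, however far from $x$, then
\[
\norm{\bm\beta}\ge(K-1)\delta+(L-1)(\zeta+2\epsilon)+G\epsilon-CB^2.
\]
\end{itemize}
\end{theorem}

\begin{pf}{Theorem \ref{thm_lower}}
We use Lemma \ref{lem_den} of Section \ref{sec_proofs} and its notation. All the implied constants are absolute. Let $h$ be a piecewise linear maximizer in the definition of $K$, and put $g(t):=h(t)/(t-x)$ and $\sigma_k:=\sgn\ell_k$. With $\delta_1:=\delta/(1+\delta)$, the map $\psi(t):=t+\delta_1h(t)$ fixes $x$ and satisfies $|1/\psi'-1|\le\delta$. Take $\hat a:=\psi(a)$ for $a\in X$ and $\hat w_k:=w_k/(1+\sigma_k\zeta)$. Let the subtraction and the division in $t_k$ have errors $\sigma_k\epsilon$ and $-\sigma_k\epsilon$, and let $\xi_m:=-\epsilon\sgn S_m$.

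Then $\theta_k=-\sigma_kz+O(z^2)$ and
\[
\rho_k=\frac1{1+\delta_1g(x_k)}=1-\delta g(x_k)+\Phi(g(x_k)),
\]
for a function $\Phi$ such that $\Phi$ and $\Phi'$ are $O(\delta^2)$ on $[-1,1]$. The derivative of $(t-x)\Phi(g(t))$ is $\Phi(g)+\Phi'(g)(h'-g)=O(\delta^2)$, so the definition of $K$ gives $\sum_k\ell_k\Phi(g(x_k))=O(\delta^2K)$. Therefore $A_n=1-\delta K-zL+O(B^2)$. By \eqref{Am}, the sum in \eqref{E} is equal to
\[
-\epsilon G+O\big((n\epsilon+\delta)\epsilon G+n\epsilon(\delta K+zL)\big)=-\epsilon G+O(B^2).
\]
Since $|E|\le1/8$ by \eqref{Ebound}, we conclude that
\[
(1+E)^{-1}=1+\delta K+zL+\epsilon G+O(B^2).
\]

For (a), give the error $\epsilon$ to the product $t_0y_0$, to the $n$ additions in the numerator and to the last division. Then $1+\beta_0=(1+\theta_0)(1+\epsilon)^{n+2}/(1+E)$, and (a) follows. For (b), let all the remaining operations be exact. Then
\[
\hat q=\frac{\sum_k|\ell_k|\rho_k(1+\theta_k)}{1+E}\ge\Lambda\big(1+(K-1)\delta+(L-1)z+G\epsilon-O(B^2)\big),
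\]
whereas $|q(x';\vx,\tilde\vy,\vw)|\le\Lambda(1+\norm{\bm\beta})$ for all $x'\in[x^-,x^+]$.
\end{pf}

The next theorem supplies examples to which item (b) applies.

\begin{theorem}\label{thm_sharp}
For every integer $r\ge1$ and every $\Lambda\ge3$ there exist at most $r+1$ nodes and an interval containing them on which polynomial interpolation has Lebesgue constant $\Lambda$, attained at a point $x$ with
\[
K(x)\ge\frac{\Lambda}{14\,r\,(\Lambda^{1/r}-1)}.
\]
\end{theorem}

\begin{pf}{Theorem \ref{thm_sharp}}
Let $s$ be the largest integer in $[1,r]$ with $2^{s+1}-1\le\Lambda$. Take the nodes $x_k=b+k$ for $0\le k\le s$, the interval $[0,b+s]$ and $x=0$. The number
\[
L(0)=\sum_{k=0}^s\frac{\prod_{i\ne k}(b+i)}{k!\,(s-k)!}
\]
is equal to $2^{s+1}-1$ for $b=1$ and tends to infinity with $b$, so we can choose $b\ge1$ with $L(0)=\Lambda$. The function $L$ decreases on $[0,b]$. For $t\in[x_j,x_{j+1}]$ we have $\prod_{i\ne k}|t-x_i|\le(j+1)!(s-j)!\le s!$, and so $L(t)\le2^s$. Thus the Lebesgue constant is $\Lambda$. Moreover,
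\[
\Lambda\ge2^s\prod_{m=1}^s\frac{b-1+m}{m}\ge\left(\frac{2(b-1+s)}{s}\right)^s,
\]
which gives $s(\Lambda^{1/s}-1)\ge2b+s-2\ge(b+s)/2$. The values $h(0)=0$ and $h(x_k)=\frac12\sgn\ell_k(0)$ are admissible in the definition of $K$, and therefore
\[
K(0)\ge\frac{\Lambda}{2(b+s)}\ge\frac{\Lambda}{4s(\Lambda^{1/s}-1)}.
\]
This is enough if $s=r$. If $s<r$ then $\Lambda<2^{s+2}\le8^s$, and the concavity of the logarithm yields $s(\Lambda^{1/s}-1)\le(7/\log8)\log\Lambda\le3.5\,r(\Lambda^{1/r}-1)$.
\end{pf}

These two theorems have the following consequences.
\begin{enumerate}
\item[(i)] In the cases (P), (F) and (S), with exact nodes and weights, the worst backward error allowed by the model at any point $x$ other than a node lies between $(n+2L+1)\epsilon$ and $(2n+\frac52L+\frac72)\epsilon$, up to $O(B^2)$.

\item[(ii)] Taking $r\ge\log\Lambda$ in Theorem \ref{thm_sharp}, we see that the coefficient of $\delta$ in \eqref{new} has the correct order as $\Lambda\to\infty$. This does not depend on $x$ being outside of $[x_0,x_n]$. Indeed, consider polynomial interpolation at $x_k=k$, with $j<x<j+1$. The choice $h(k)=k-x$ for $k\in\{j,j+1\}$ and $h(k)=0$ otherwise gives $K\ge\ell_j+\ell_{j+1}$. The choice $h(k)=0$ for $k\in\{j,j+1\}$ and $h(k)=\pm1/2$ otherwise gives $2nK\ge L-\ell_j-\ell_{j+1}$. Hence $K\ge L/(2n+1)$, while $\Lambda\ge2^{n-2}/n^2$ on $[0,n]$ by \cite[Theorem 15.2]{ATAP}.

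\item[(iii)] The term $\Lambda\zeta$ cannot be reduced, by item (a). In particular, if $\lambda_k(\vx)$ is evaluated from its definition in working precision then each weight has $n$ roundings of its own, and the model allows any relative errors up to $n\epsilon/2$ in the weights. So the order $\epsilon n\log n$ in \cite[Corollary 2]{MC} cannot be lowered within the model, in contrast with the order $\epsilon n^2\log n$ in \cite[Corollary 1]{MC}.

\item[(iv)] Some hypothesis on the weights is needed for \eqref{new}. Let $n\ge2$, let $c_1,\dots,c_n$ be nonzero numbers with sum zero, and take $x_0=0$, $w_0=1$, $x_k=N^k$ and $w_k=-c_kx_k$. As $N\to\infty$ we have $\ell_0\to1$ and $\ell_k\to c_kx$ uniformly on $[-1,1]$, so that $\Lambda\to1+\sum|c_k|$. Taking $h'=1$ to the left of $1$ and $h'=\sgn\ell_k(x)$ on the rest of $(x_{k-1},x_k)$, we see that $L-K\to0$ uniformly. If $c_1>0$ and $c_2,\dots,c_{n-1}$ are tiny then $G(1)$ is close to $1+(n-1)(1+\Lambda)/2$. For such weights the terms $\Lambda\delta$ and $n\Lambda\epsilon$ in \eqref{old} do occur.
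\end{enumerate}

\section{The stability of the denominator}\label{sec_proofs}

Errors in the numerator of \eqref{bar} can be charged to the $y_k$ directly, and all the amplification comes from the denominator. Lemma \ref{lem_den} bounds its error in terms of $K$, $L$ and $G$. Lemmas \ref{lem_sign} and \ref{lem_smooth} estimate $G$ and $K$ for polynomials, and Lemma \ref{lem_mix} transfers these estimates to the rational interpolants. They are collected in Theorem \ref{thm_GK}, from which we derive Theorem \ref{thm_main}. We omit the argument $x$ when it is clear from the context.

\begin{lemma}\label{lem_den}
Let $\psi:\R\to\R$ be continuous and piecewise linear, with $|1/\psi'-1|\le\delta$, $\psi(x_k)=\hat x_k$ and $\psi(x)=\hat x$, where $x\in[x^-,x^+]$ is not a node. Assume that $B<1/3$ and put
\[
z:=\zeta+2\epsilon,\qquad z':=\frac{z}{1-z-\delta},\qquad\delta':=\frac{\delta}{1-4\delta},\qquad\rho_k:=\frac{x-x_k}{\hat x-\hat x_k}.
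\]
Then $|\rho_k-1|\le\delta$ and $t_k=D(x)\,\ell_k\rho_k(1+\theta_k)$, where $1+\theta_k$ is a product as in \eqref{prod} with $b=z$. The sums $A_m:=\sum_{k\le m}\ell_k\rho_k(1+\theta_k)$ satisfy
\begin{equation}\label{Am}
|A_n-1|\le\delta'K+z'L\quad\text{and}\quad|A_m-S_m|\le\delta|S_m|+2\delta'K+z'L.
\end{equation}
If $\xi_m$ is the error in the $m$th addition, the computed denominator is $D(x)(1+E)$, where
\begin{equation}\label{E}
E=A_n-1+\sum_{m=1}^n\xi_mA_m\prod_{i=m+1}^n(1+\xi_i)
\end{equation}
and
\begin{equation}\label{Ebound}
|E|\le\frac{\delta K+zL+\epsilon G}{1-2B}<1.
\end{equation}
\end{lemma}

\begin{pf}{Lemma \ref{lem_den}}
By \eqref{trivial}, $4\delta+z+2n\epsilon\le2B<2/3$. The factor $1+\theta_k$ collects $\hat w_k/w_k$ and the two roundings in $t_k$. The function $\rho(t):=(t-x)/(\psi(t)-\psi(x))$ is the reciprocal of an average of $\psi'$. Hence $|\rho-1|\le\delta$ and $|\rho_k\theta_k|\le(1+\delta)z/(1-z)\le z'$.

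The function $h(t):=(t-x)(\rho(t)-1)$ vanishes at $x$ and, with $c:=1/\psi'$,
\[
h'=2\rho-\frac{\rho^2}{c}-1=(c-1)-\frac{(\rho-c)^2}{c},
\qquad\text{so}\qquad|h'|\le\delta+\frac{4\delta^2}{1-\delta}\le\delta'.
\]
The definition of $K$ now gives $|\sum_k\ell_k(\rho_k-1)|\le\delta'K$. The function which is equal to $(t-x)(\rho(t)-\rho_m)$ for $t\le x_m$ and to zero for $t\ge x_m$ also vanishes at $x$, and has Lipschitz constant at most $\delta'+\delta$. Therefore $|\sum_{k\le m}\ell_k\rho_k-\rho_mS_m|\le2\delta'K$, and \eqref{Am} follows.

Equation \eqref{E} is the familiar expression of the error of a sum in terms of its partial sums (compare \cite[Section 4.2]{Hig}): if the $m$th computed partial sum is $D(x)(A_m+e_m)$ then $e_0=0$ and $e_m=(1+\xi_m)e_{m-1}+\xi_mA_m$. The products in \eqref{E} are at most $1/(1-n\epsilon)$, and \eqref{Am} leads to
\[
|E|\le\frac{(1+n\epsilon)\delta'K+z'L+(1+\delta)\epsilon G}{1-n\epsilon}\le\frac{\delta K+zL+\epsilon G}{1-4\delta-z-2n\epsilon}.
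\]
This implies \eqref{Ebound}.
\end{pf}

We say that a node $x_k$ is \emph{remote} if there is another node between it and $x$. In this case $x_{k^*}$ denotes the neighbor of $x_k$ on the side of $x$. The count of zeros in the next proof is a classical device, which is used in the proofs of the Chebyshev--Markov--Stieltjes inequalities and of the inequality $\ell_k+\ell_{k+1}\ge1$ on $[x_k,x_{k+1}]$ of Erd\H{o}s and Tur\'an \cite{ET}.

\begin{lemma}\label{lem_sign}
For polynomial interpolation at $x_0<\dots<x_s$, with $s\ge0$, and any $x\in\R$ which is not a node,
\begin{equation}\label{dist}
\sum_m\dist\big(S_m,[0,1]\big)\le\frac{L-1}{2}
\end{equation}
and
\begin{equation}\label{local}
K\le1+2\sum_{x_k\ \mathrm{remote}}|\ell_k|\,\frac{|x_k-x_{k^*}|}{|x_k-x|}.
\end{equation}
\end{lemma}

\begin{pf}{Lemma \ref{lem_sign}}
Let $R_k:=\sum_{i\le k}\ell_i(x)$ if $x_k<x$, and $R_k:=\sum_{i\ge k}\ell_i(x)$ if $x_k>x$. The sign of $\ell_k(x)$ is $(-1)^p$, where $p$ is the number of nodes strictly between $x_k$ and $x$. We claim that $R_k$ has the same sign. By symmetry we may assume that $x_k<x$. If $k=s$ then $R_k=1$ and $p=0$. Otherwise, the polynomial $P:=\sum_{i\le k}\ell_i$ is equal to one at $x_0,\dots,x_k$ and to zero at the other nodes. By Rolle's theorem, $P'$ has a zero in each of the $s-1$ gaps between consecutive nodes other than $(x_k,x_{k+1})$, and its degree leaves no room for other zeros. Hence $P$ decreases from one to zero on $[x_k,x_{k+1}]$, its zeros $x_{k+1},\dots,x_s$ are simple and, by Rolle's theorem again, it has no other zero to the right of $x_k$. This proves the claim.

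It follows that the $R_k$ alternate in sign on each side of $x$. Thus $|\ell_k|=|R_k|+|R_{k'}|$, where $x_{k'}$ is the node which follows $x_k$ as we move away from $x$, and $R_{k'}:=0$ if there is no such node. The $R_k$ for the one or two nodes which are not remote are positive and add up to one. Summing over $k$ we obtain the identity
\[
L=1+2\sum_{x_k\ \mathrm{remote}}|R_k|.
\]
We have $S_m=R_m$ if $x_m<x$, $S_m=1-R_{m+1}$ if $x<x_m<x_s$, and $S_s=1$. Therefore this identity implies \eqref{dist}.

Let $h$ be as in the definition of $K$ and $g_k:=h(x_k)/(x_k-x)$, so that $|g_k|\le1$. Summation by parts gives
\[
\sum_k\ell_kg_k=\sum_{x_k\ \mathrm{not\ remote}}R_kg_k+\sum_{x_k\ \mathrm{remote}}R_k(g_k-g_{k^*}).
\]
Since $(x_k-x)(g_k-g_{k^*})=h(x_k)-h(x_{k^*})-g_{k^*}(x_k-x_{k^*})$ and $|R_k|\le|\ell_k|$, we obtain \eqref{local}.
\end{pf}

The idea of the next lemma is that $h(t)/(t-x)$ is a Lipschitz function of $\log|t-x|$. We approximate it by a band limited function of this variable, using Jackson's kernel, and show that the interpolant of the approximation is bounded at $x$ independently of the nodes. We need the following form of Bernstein's inequality \cite[Section 11.4]{Boas}: if $f$ is an entire function of exponential type at most $T$, which is real and bounded on $\R$, then $(f')^2+T^2f^2\le T^2\norm{f}^2$ on $\R$. By the Cauchy--Schwarz inequality, such functions satisfy
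\begin{equation}\label{bern}
\norm{f+f'/m}\le(1+T^2/m^2)^{1/2}\norm f\qquad\text{for }m>0.
\end{equation}

\begin{lemma}\label{lem_smooth}
In the situation of Lemma \ref{lem_sign}, if $r\ge\max\{s,1\}$ and $T>0$ then
\begin{equation}\label{KT}
K\le\frac{3L}{T}+3\prod_{m=2}^r\left(1+\frac{T^2}{m^2}\right)^{1/2}.
\end{equation}
\end{lemma}

\begin{pf}{Lemma \ref{lem_smooth}}
If $s=0$ then $K=1$, so we may assume that $r=s\ge1$ and $x=0$. Given $h$ as in the definition of $K$, let
\[
g_\pm(\tau):=\frac{h(\pm e^{-\tau})}{\pm e^{-\tau}}=\int_\R\kappa(\sigma)\,h'(\pm e^{-\tau-\sigma})\,d\sigma,
\]
where $\kappa(\sigma):=e^{-\sigma}$ for $\sigma>0$ and $\kappa(\sigma):=0$ otherwise. Then $|g_\pm|\le1$, and $g_\pm'=g_\pm-h'(\pm e^{-\tau})$ shows that $|g'_\pm|\le2$ almost everywhere.

For $a>0$, the function $\kappa(\sigma)-\frac12\kappa(\sigma+a)-\frac12\kappa(\sigma-a)$ has integral zero. It is positive only for $0<\sigma\le a$, where it is equal to $e^{-\sigma}(1-e^{-a}/2)$. Its $L^1$ norm is therefore $b(1+b)$, with $b:=1-e^{-a}$, and
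\[
b(1+b)\le1.13\,(b+b^2/2+b^3/3)\le1.13\,a,
\]
where the first inequality amounts to the positivity of a quadratic with negative discriminant. Consequently,
\begin{equation}\label{second}
\left|g_\pm(\tau)-\tfrac12g_\pm(\tau+a)-\tfrac12g_\pm(\tau-a)\right|\le1.13\,|a|\qquad\text{for all }a,\tau\in\R.
\end{equation}
Jackson's kernel
\[
\phi(a):=\frac{3T}{8\pi}\left(\frac{\sin(Ta/4)}{Ta/4}\right)^4
\]
is even and nonnegative, with $\int\phi=1$ and $\int|a|\phi(a)\,da=12\log2/(\pi T)$. The convolutions $f_\pm:=\phi*g_\pm$ are entire, of exponential type at most $T$, and real on $\R$, with $\norm{f_\pm}\le1$ and $\norm{f'_\pm}\le2$. By \eqref{second},
\begin{equation}\label{approx}
\norm{g_\pm-f_\pm}\le\frac{1.13\times12\log2}{\pi T}\le\frac3T.
\end{equation}

Now put $v_k:=1/x_k$, and define $F(v):=v^sf_\pm(\log|v|)$ for $\pm v>0$ and $F(0):=0$. Let $f_k:=F(v_k)/v_k^s$. By \eqref{approx}, $|h(x_k)/x_k-f_k|\le3/T$. Since
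\[
\ell_k(0)=\prod_{j\ne k}\frac{x_j}{x_j-x_k}=\frac{v_k^s}{\prod_{j\ne k}(v_k-v_j)},
\]
the sum $\sum_k\ell_k(0)f_k$ is the divided difference $F[v_0,\dots,v_s]$. Writing $\partial$ for $d/d\tau$, for $0\le i\le s$ and $\pm v>0$ we have
\[
F^{(i)}(v)=v^{s-i}\Big(\prod_{m=s-i+1}^s(m+\partial)\,f_\pm\Big)(\log|v|).
\]
All the derivatives of $f_\pm$ are bounded, so $F\in C^{s-1}(\R)$ and $F^{(s-1)}$ is Lipschitz, also across $v=0$. The Peano representation of divided differences gives $|F[v_0,\dots,v_s]|\le\norm{F^{(s)}}/s!$. Using $\norm{(1+\partial)f_\pm}\le3$ and then \eqref{bern} for $m=2,\dots,s$, we obtain
\[
\Big|\sum_k\ell_k(0)f_k\Big|\le\max_\pm\Big\|\prod_{m=1}^s\Big(1+\frac\partial m\Big)f_\pm\Big\|_\infty\le3\prod_{m=2}^s\left(1+\frac{T^2}{m^2}\right)^{1/2}.
\]
Replacing $f_k$ by $h(x_k)/x_k$ changes the sum by at most $3L/T$.
\end{pf}

The next lemma shows that, at each point, the rational interpolants are convex combinations of polynomial interpolants, with no cancellation among the basis functions. It rests on the pairing of terms which Floater and Hormann \cite{FH} used to rule out real poles.

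\begin{lemma}\label{lem_mix}
In the cases {\rm(P)}, {\rm(F)} and {\rm(S)}, let $x\in[x^-,x^+]$ be different from the nodes. There exist sets $J_\alpha$, each formed by at most $r+1$ consecutive indices, and numbers $p_\alpha>0$ with sum one, such that
\[
\ell_k(x)=\sum_\alpha p_\alpha\ell^\alpha_k(x)\qquad\text{and}\qquad|\ell_k(x)|=\sum_\alpha p_\alpha|\ell^\alpha_k(x)|.
\]
Here the $\ell_k^\alpha$ are the Lagrange polynomials for the nodes with indices in $J_\alpha$, and $\ell^\alpha_k:=0$ for $k\notin J_\alpha$.
\end{lemma}

\begin{pf}{Lemma \ref{lem_mix}}
It suffices to write $D(t)=\sum_\alpha D_\alpha(t)$, with $D_\alpha(t)=c_\alpha/\prod_{k\in J_\alpha}(t-x_k)$, so that the numbers $D_\alpha(x)$ have a common sign and, for each $k$, the nonzero residues of the $D_\alpha$ at $x_k$ have a common sign. Indeed, the residue of $D_\alpha$ at $x_k$ is $(x-x_k)D_\alpha(x)\ell_k^\alpha(x)$ and these residues add up to $w_k$, so we can take $p_\alpha:=D_\alpha(x)/D(x)$. In the case (P) a single term is enough.

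In the case (F), partial fractions give
\[
D(t)=\sum_{i=0}^{n-d}\mu_i(t),\qquad\text{where}\quad\mu_i(t):=\frac{(-1)^i}{\prod_{k=i}^{i+d}(t-x_k)}.
\]
For $i\le k\le i+d$, the residue of $\mu_i$ at $x_k$ has sign $(-1)^{d-k}$, which does not depend on $i$. Moreover,
\[
\mu_i(t)+\mu_{i+1}(t)=\frac{(-1)^{i+1}(x_{i+d+1}-x_i)}{\prod_{k=i}^{i+d+1}(t-x_k)}.
\]
Let $j+1$ be the number of nodes to the left of $x$, so that $-1\le j\le n$. We group the indices $0\le i\le n-d$ as follows.
\begin{itemize}
\item The indices with $j-d<i\le j$ stay alone. For them $\mu_i(x)$ has $i+d-j$ negative factors in its denominator, and its sign is $(-1)^{d-j}$.
\item The indices $i\le j-d$ are grouped in pairs $\{i,i+1\}$ with $i=j-d-1$, $j-d-3,\dots$. The sum of such a pair has sign $(-1)^{i+1}=(-1)^{d-j}$ at $x$. If the index $0$ is left over then $j-d$ is even and $\mu_0(x)>0$.
\item The indices $i>j$ are grouped in pairs $\{i,i+1\}$ with $i=j+1,j+3,\dots$. The sum of such a pair has sign $(-1)^{i+d+1}=(-1)^{d-j}$ at $x$, and the same formula gives the sign of $\mu_i(x)$ if $i=n-d$ is left over.
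\end{itemize}
The sums of the groups are the required $D_\alpha$.

In the case (S) we have $0\le j<n$ and
\[
2D(t)=\sum_{k=0}^{n-1}\frac{(-1)^k}{t-x_k}+\sum_{k=1}^{n}\frac{(-1)^k}{t-x_k}.
\]
The construction above with $d=0$, applied to $x_0,\dots,x_{n-1}$ and to $x_1,\dots,x_n$, splits both sums into terms with at most two poles, whose sign at $x$ is $(-1)^j$ and whose nonzero residues at $x_k$ are $(-1)^k$.
\end{pf}

\begin{theorem}\label{thm_GK}
In the cases {\rm(P)}, {\rm(F)} and {\rm(S)}, at every $x\in[x^-,x^+]$ which is not a node,
\begin{equation}\label{G}
G\le n+(L-1)/2,
\end{equation}
and $K$ satisfies \eqref{main_K}, \eqref{local} and \eqref{KT}. If $r=1$ then $K\le3$.
\end{theorem}

\begin{pf}{Theorem \ref{thm_GK}}
We mark with a superscript $\alpha$ the quantities built from the $\ell_k^\alpha$ in Lemma \ref{lem_mix}. That lemma gives
\[
L=\sum_\alpha p_\alpha L^\alpha,\qquad S_m=\sum_\alpha p_\alpha S_m^\alpha\qquad\text{and}\qquad K\le\sum_\alpha p_\alpha K^\alpha.
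\]
Since the indices in $J_\alpha$ are consecutive, $S^\alpha_m\in\{0,1\}$ for $m\notin J_\alpha$, and a node which is remote within $J_\alpha$ is remote among all the nodes, with the same neighbor $x_{k^*}$. The distance to $[0,1]$ is a convex function. We can therefore average \eqref{dist}, \eqref{local} and \eqref{KT} with the weights $p_\alpha$, and the three inequalities hold in the present cases. As $|S_m|\le1+\dist(S_m,[0,1])$, we obtain \eqref{G}. If $r=1$ then the product in \eqref{KT} is empty, and $T\to\infty$ gives $K\le3$.

It remains to choose $T$ for general $r$. For $a>0$ let
\[
H(a):=\frac12\int_0^1\log\left(1+\frac{a^2}{u^2}\right)du=\frac12\log(1+a^2)+a\arctan\frac1a.
\]
We claim that $ea\le e^{H(a)}\le1+ea$. The first inequality holds because $H(a)\ge\int_0^1\log(a/u)\,du$. For the second, write $a=\cot\vartheta$ with $0<\vartheta<\pi/2$. Then $H'(a)=\vartheta$, and
\[
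\log\frac{d}{da}e^{H(a)}=\log\frac{\vartheta}{\sin\vartheta}+\vartheta\cot\vartheta\le\frac{\vartheta}{\sin\vartheta}-1+\vartheta\cot\vartheta=\vartheta\cot\frac\vartheta2-1\le1.
\]
Since $H(a)\to0$ as $a\to0$, the claim follows. The logarithm of the product in \eqref{KT} is at most
\[
\frac12\int_1^r\log\left(1+\frac{T^2}{u^2}\right)du=rH(T/r)-H(T),
\]
and so, for $M\ge L$,
\[
K\le\frac3T\left(M+\frac1e\Big(1+\frac{eT}{r}\Big)^r\right).
\]
The choice $T=r(M^{1/r}-1)/e$ gives the first inequality in \eqref{main_K}, because $3(e+1)<12$. The second one follows from $r(M^{1/r}-1)\ge\log M$.
\end{pf}

\begin{pf}{Theorem \ref{thm_main}}
Extend $\chi$ to $\R$ with slope one. All its slopes lie in $[1-\delta,1+\delta]$, so Lemma \ref{lem_den} applies to $\psi:=\chi^{-1}$ and shows that the computed denominator $D(x)(1+E)$ is not zero. In the numerator, the term $t_ky_k$ is affected by one multiplication, at most $n$ additions and the final division. Therefore $\hat q=\sum_k\ell_k(x)y_k(1+\beta_k)$, with
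\[
1+\beta_k=\frac{\rho_k(1+\theta_k)}{1+E}\prod_{i=1}^{n+2}(1+\xi_{ki})\qquad\text{and}\qquad|\xi_{ki}|\le\epsilon.
\]
By \eqref{Ebound}, this is a product as in \eqref{prod} with
\[
\sum_i|e_i|\le\delta+z+(n+2)\epsilon+\frac{\delta K+zL+\epsilon G}{1-2B}\le\frac{B}{1-2B}<1,
\]
and \eqref{prod} yields \eqref{main_bound}. Finally, \eqref{main_B} follows from \eqref{defB} and \eqref{G}, and the bounds on $K$ are part of Theorem \ref{thm_GK}.
\end{pf}

\end{document}
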